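# AMSGrad for weakly convex constrained optimization: the exact rate and convergence without bounded gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study AMSGrad with step sizes $\alpha/\sqrt t$, constant moment parameters and one sample per step, on a weakly convex problem with a convex constraint. Alacaoglu, Malitsky and Cevher bounded the expected squared gradient of the Moreau envelope by $O(\log T/\sqrt T)$, assuming uniformly bounded stochastic subgradients. We prove a high-probability bound that needs boundedness on one sublevel set only. It follows that the unmodified algorithm converges almost surely at the rate $\tilde O(T^{-1/2})$, for every choice of its parameters, when the subgradients grow like $(f-f^\star)^\nu$ with $\nu<2/3$. For every $\nu>2/3$ it can diverge on a convex problem in the plane. In the bounded case we lower the coefficient of $\log T/\sqrt T$ and prove that the new one is optimal up to an absolute constant.

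## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x), \tag{1}$$

where $f$ is $\rho$-weakly convex, $\mathcal X\subset\mathbb R^d$ is closed and convex, and $f$ is accessed through stochastic subgradients $g(x,\xi)$. Alacaoglu, Malitsky and Cevher [1, Theorem 1] showed that AMSGrad [14] finds near-stationary points of (1) at the rate $O(\log T/\sqrt T)$. To our knowledge, this is the best available guarantee for this algorithm and problem class.

Their theorem allows an unbounded domain but requires $\|g\|_\infty\le G$ throughout. On $\mathbb R^d$, this excludes robust phase retrieval and even least squares. The bound also contains $d^2$, $1/(1-\beta_1)$ and $1/\delta$, where $\delta$ initializes the second moment estimate. The authors note that the technique giving a logarithmic dependence on $1/\delta$ for smooth unconstrained problems did not seem to carry over.

**Contributions.** We keep the algorithm, the step sizes and the stationarity measure of [1], and prove the following.

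- A bound on the subgradients is needed only on an explicit sublevel set, which the iterates do not leave, with high probability (Theorem 1).
- If $\|g(x,\xi)\|_\infty\le G_0(1+f(x)-f^\star)^\nu$ with $\nu<2/3$, the rate $\tilde O(T^{-1/2})$ holds almost surely without any tuning (Corollary 2). The threshold $2/3$ is sharp (Theorem 3).
- For bounded subgradients, the worst-case leading term is $\Theta\big(\rho\alpha dG\log T/\sqrt{\delta T}\big)$, with absolute constants (Corollary 1 and Theorem 2). Thus it does not depend on $\beta_1,\beta_2$, while the logarithm and a polynomial dependence on $1/\delta$ are unavoidable.

| | [1, Theorem 1] | This work |
|---|---|---|
| Growth exponent $\nu$ | $0$ | any $\nu<2/3$ |
| Guarantee | expectation | high probability, almost sure; expectation if $\nu=0$ |
| Moment parameters | $\beta_1^2<\beta_2$ | all $\beta_1,\beta_2\in[0,1)$ |
| Coefficient of $\log T/\sqrt T$ | at least $\rho dG^2/\delta$, depends on $\beta_1,\beta_2$ | $\Theta(\rho dG/\sqrt\delta)$ |
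| Highest power of $d$ | $d^2$ | $d^{3/2}$ |

*Table 1. The last two rows concern bounded subgradients. We compare at $\alpha=1$, because the constant printed in [1] omits the factor $\alpha^2$ coming from the squared step sizes.*

### 1.1 Related work

The Moreau envelope analysis of stochastic weakly convex optimization is due to Davis and Drusvyatskiy [6]. Mai and Johansson [13] extended it to non-adaptive momentum. From them we take the idea of evaluating the envelope at a point shifted by the momentum and controlling the velocity through function values. Li and Pan [10] show that no first-order method improves the dimension-free exponent $1/2$.

Gao and Deng [8] treat weakly convex functions that are not Lipschitz. They allow more general growth than Corollary 2, but they modify the step sizes, using either a growth function or independent samples. Li, Rakhlin and Jadbabaie [9] remove the gradient bound for Adam on unconstrained generalized smooth problems, with suitably small steps. We use their scheme of stopping at the first exit from a sublevel set. Yang et al. [15] show that scalar AMSGrad can be arbitrarily slow under noise with unbounded support. Our noise is bounded at each point, with a bound that varies with the point.

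Goldstein-type guarantees without weak convexity are known for online-to-nonconvex methods [5], their constrained versions [3, 11], and randomly scaled Adam with momentum tending to one [12]. These concern other algorithms and other measures. Our Lemma 2 is close in spirit to the regret inequalities for increments in [5].

Both lower bounds use known mechanisms. Theorem 2 uses transport by state-dependent noise, which is classical in physics [2]. Theorem 3 hides the true gradient in a rare outcome, as in the stochastic counterexample of [14].

### 1.2 Notation

Operations on vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A function is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. In that case

$$f(y)\ge f(x)+\langle q,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all } q\in\partial f(x). \tag{2}$$

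**Assumption 1.**

- $f:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex with $\rho>0$.
- $\mathcal X$ is nonempty, closed and convex, and $f\ge f^\star$ on $\mathcal X$.
- The oracle $g(x,\xi)$ is measurable, and $q(x):=\mathbb E\,g(x,\xi)\in\partial f(x)$ for all $x\in\mathcal X$.

The oracle is *bounded by $G$ on a set* if $\|g(x,\xi)\|_\infty\le G$ almost surely at each $x$ in that set. We put $\Delta=f(x_1)-f^\star$.

## 2 Algorithm and preliminaries

**Algorithm 1 (AMSGrad).** Choose $x_1\in\mathcal X$, $\alpha>0$, $\beta_1,\beta_2\in[0,1)$ and $\delta\in(0,1]$. Set $\alpha_t=\alpha/\sqrt t$, $m_0=v_0=0$ and $\hat v_0=\delta\mathbf 1$. For $t\ge1$, draw an independent sample $\xi_t$ and compute

$$
\begin{aligned}
g_t&=g(x_t,\xi_t), & m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=\max(\hat v_{t-1},v_t),
\end{aligned}
$$

$$x_{t+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\alpha_t\langle m_t,x\rangle+\tfrac12\|x-x_t\|_t^2\Big\}.$$

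Here $H_t=\operatorname{diag}(\hat v_t^{1/2})$ and $\|x\|_t^2=\langle x,H_tx\rangle$, so the last line is the usual weighted projection. The dual norm is given by $\|x\|_{t,*}^2=\langle x,H_t^{-1}x\rangle$.

Write $\theta=1-\beta_1$, $q_t=q(x_t)$ and $u_t=x_t-x_{t+1}$, with $u_0=0$. Define

$$P_t=\langle m_t,u_t\rangle,\qquad \psi_t=P_t-\frac{\|u_t\|_t^2}{2\alpha_t}.$$

The optimality condition of the projection is

$$\langle\alpha_tm_t-H_tu_t,\;z-x_{t+1}\rangle\ge0\qquad\text{for all }z\in\mathcal X. \tag{3}$$

Taking $z=x_t$ gives $\|u_t\|_t^2\le\alpha_tP_t$. Hence

$$\|u_t\|_t\le\alpha_t\|m_t\|_{t,*},\qquad 0\le\psi_t\le P_t\le\alpha_t\|m_t\|_{t,*}^2. \tag{4}$$

**Near stationarity.** Let $\varphi=f+I_{\mathcal X}$, where $I_{\mathcal X}$ is the indicator function, and let $\bar\rho=2\rho/\sqrt\delta$. Define

$$\hat x_t=\operatorname*{argmin}_y\Big\{\varphi(y)+\tfrac{\bar\rho}2\|y-x_t\|_t^2\Big\},\qquad R_t=\bar\rho\,\|x_t-\hat x_t\|_t.$$

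Then $R_t=\|\nabla\varphi^t_{1/\bar\rho}(x_t)\|_{t,*}$ is exactly the Moreau envelope measure of [1]. Since $\bar\rho H_t(x_t-\hat x_t)\in\partial\varphi(\hat x_t)$, whenever $H_t\preceq GI$ we have

$$\operatorname{dist}^2(0,\partial\varphi(\hat x_t))\le GR_t^2,\qquad \|x_t-\hat x_t\|^2\le\frac{\sqrt\delta}{4\rho^2}R_t^2. \tag{5}$$

## 3 Convergence analysis

Fix a horizon $T$, a probability $p\in(0,1)$ and a number $G\ge\sqrt\delta$. Set

$$\kappa=\frac G{\sqrt\delta},\qquad \Lambda=\log T+\frac1{(1-\beta_1)(1-\beta_2)},\qquad N=d\log\kappa+\log\frac3p.$$

### 3.1 Preliminary results

All lemmas below hold pathwise under Assumption 1, and are proved in Appendix A. Call $n\le T$ *regular* if $\|g_t\|_\infty\le G$ and $\|q_t\|_\infty\le G$ for all $t\le n$. Put

$$B=d\kappa G,\qquad A=\min\Big\{B,\frac{dG}{\sqrt{1-\beta_2}}\Big\},\qquad \ell_t=\min\Big\{1,\ \max_i\frac{\hat v_{t,i}^{1/2}}{\hat v_{t-1,i}^{1/2}}-1\Big\}.$$

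Any vector with entries bounded by $G$ has squared dual norm at most $B$ in each of the metrics $H_t$. The number $\ell_t$ measures the change of metric at step $t$.

**Lemma 1.** *If $n$ is regular, then for $t\le n$:*

- *(a) $\|g_t\|_{t,*}^2\le A$ and $\|m_t\|_{t,*}^2\le A$;*
- *(b) $\sum_{t\le n}\alpha_t^2\|m_t\|_{t,*}^2\le\sum_{t\le n}\alpha_t^2\|g_t\|_{t,*}^2\le2\alpha^2dG\Lambda$;*
- *(c) $\sum_{t\le n}\ell_t\le d\log_2\kappa$, and $\|g_t\|_{t-1,*}^2\le2\|g_t\|_{t,*}^2+B\ell_t$.*

Under constraints, $m_t$ need not be small even at a solution. The next lemma shows that $P_t$ nevertheless gains a factor $\theta$, up to terms that will telescope. This removes $\beta_1$ from the leading term.

**Lemma 2.** *For every $t\ge2$,*

$$P_t+\frac{\beta_1}\theta(\psi_t-\psi_{t-1})\le\beta_1\langle g_t,u_{t-1}\rangle+\theta\alpha_{t-1}\big(\|g_t\|_{t-1,*}^2+\|m_t\|_{t,*}^2\big).$$

Our potential is an envelope tilted by the momentum. Its parameter $\mu$ is used only in the analysis and may be much larger than $\bar\rho$. Let

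$$\mu=\max\Big\{\bar\rho,\ \frac1\alpha\sqrt{\frac{\kappa N}\Lambda}\Big\},\qquad t_0=\Big\lceil\max\Big\{\frac{\mu^2\alpha^2}{\theta^2},\ \frac2\theta\Big\}\Big\rceil,$$

$$w_t=\sum_{k\ge0}\beta_1^k\alpha_{t+k},\qquad \eta_t=\theta w_t,\qquad r_t=\mu w_t^2A.$$

Jensen's inequality gives $\alpha/\sqrt{t+\beta_1/\theta}\le\eta_t\le\alpha_t$. Therefore

$$\alpha_t/2\le\eta_t\le\alpha_t,\qquad \mu w_t\le\mu\alpha_t/\theta\le1\qquad\text{for }t\ge t_0. \tag{6}$$

Define

$$Q_t(z)=f(z)+\frac\mu2\|x_t-z\|_{t-1}^2-\mu\beta_1w_t\langle m_{t-1},x_t-z\rangle.$$

Since $\frac\rho2\|\cdot\|^2\le\frac\mu4\|\cdot\|_{t-1}^2$, this function is $\frac\mu2$-strongly convex in $\|\cdot\|_{t-1}$. Let $z_t$ minimize it over $\mathcal X$, and set

$$E_t=Q_t(z_t),\qquad a_t=x_t-z_t,\qquad D_t=f(x_t)-E_t.$$

These quantities are determined before $\xi_t$ is drawn.

**Lemma 3.** *If $t$ is regular, then $R_t^2\le4B$. If also $t\ge t_0$, then:*

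- *(a) $\frac\mu4\|a_t\|_{t-1}^2\le D_t\le4B/\mu$, and $E_{t+1}\ge f^\star-B/\mu$;*
- *(b) $\langle q_t,a_t\rangle\ge D_t-r_t$;*
- *(c) $R_t^2\le16\mu(D_t+r_t)$.*

In the descent inequality, a change of metric costs at most $8B/\mu$, however large the change is.

**Lemma 4.** *If $t\ge t_0$ is regular, then*

$$E_{t+1}\le E_t-\mu\eta_t\langle g_t,a_t\rangle+\mu w_tP_t+\frac{8B}\mu\ell_t.$$

### 3.2 Main result

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and define*

$$F=C\Big(\Delta+\rho\alpha^2d\kappa\Lambda+\alpha dG\sqrt{\kappa N\Lambda}\Big),\qquad T_0=\frac{\rho^2\alpha^2/\delta+\kappa N}{(1-\beta_1)^2}.$$

*Suppose that the oracle is bounded by $G$ on $\{x\in\mathcal X:f(x)-f^\star\le F\}$. Then, with probability at least $1-p$, the iterates $x_1,\dots,x_T$ stay in this set and*

$$\frac1T\sum_{t=1}^TR_t^2\le\frac F{\alpha\sqrt T}+16\,d\kappa G\min\Big\{1,\frac{T_0}T\Big\}. \tag{7}$$

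*Proof sketch.* We stop at the first exit from the sublevel set. Up to time $t_0$ we bound the increments of $f$ directly. After $t_0$ we sum Lemma 4, using Lemma 2 for the terms $\mu w_tP_t$. The squared steps cost $\mu\alpha^2dG\Lambda$, while the metric changes and martingale deviations cost $BN/\mu$. Our choice of $\mu$ balances the two. The resulting bound on $f(x_t)$ rules out an exit, and Lemma 3(c) gives (7). The full proof is in Appendix A. ∎

In the setting of [1], the hypothesis holds automatically.

**Corollary 1.** *Let Assumption 1 hold, let the oracle be bounded by $G$ on $\mathcal X$, and let $t^*$ be uniform on $\{1,\dots,T\}$. Then $\mathbb ER_{t^*}^2$ is at most the right side of (7) with $N=d\log\kappa+3$. In particular, with all other parameters fixed,*

$$\mathbb ER_{t^*}^2\le C\,\frac{\rho\alpha dG}{\sqrt\delta}\cdot\frac{\log T}{\sqrt T}+O\Big(\sqrt{\frac{\log T}T}\Big).$$

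The level $F$ grows like $G^{3/2}$, up to a logarithm. So the hypothesis of Theorem 1 can also be met whenever the subgradients grow with a power of the objective smaller than $2/3$.

**Corollary 2.** *Let Assumption 1 hold. Suppose that for some $\nu\in[0,2/3)$ and all $x\in\mathcal X$,*

$$\|g(x,\xi)\|_\infty\le G_0\,(1+f(x)-f^\star)^\nu\quad\text{almost surely.} \tag{8}$$

*Put $F_T=(\log T)^{1/(1-\nu)}+(\log T\log\log T)^{1/(2-3\nu)}$. For every choice of $x_1,\alpha,\beta_1,\beta_2,\delta$, almost surely,*

$$\max_{t\le T}f(x_t)-f^\star=O(F_T),\qquad \frac1T\sum_{t=1}^TR_t^2=O\Big(\frac{F_T}{\sqrt T}\Big).$$

Here $H_T\preceq O(F_T^\nu)I$. By (5), the rate $\tilde O(T^{-1/2})$ therefore also holds in the Euclidean norm.

### 3.3 Discussion

**Dependence on $\beta_1$ and $\beta_2$.** In [1], the logarithm is multiplied by factors that blow up as $\beta_1$, $\beta_2$ or $\beta_1^2/\beta_2$ approaches one. In (7), the moment parameters appear only in a term added to $\log T$ and in $T_0$. No relation between them is required.

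**Dependence on $d$.** The leading term is linear in $d$. Since $\min\{1,T_0/T\}\le\sqrt{T_0/T}$, no term grows faster than $d^{3/2}$.

**Dependence on $\delta$ and $T$.** The leading coefficient improves on [1] by a factor of order at least $G/\sqrt\delta$. It cannot be improved further, whichever iterate is returned.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge5$, $\rho>0$, the parameters $\alpha,\beta_1,\beta_2,\delta$, and $G\ge\sqrt\delta$. For every sufficiently large $T$ there is an instance of Assumption 1 in which $f$ is $\rho$-smooth, $\mathcal X$ is a subspace, the oracle is bounded by $G$ on $\mathcal X$, and $\Delta$ is bounded independently of $T$, such that with probability at least $1/2$,*

$$R_t^2\ge\frac1G\operatorname{dist}^2(0,\partial\varphi(\hat x_t))\ge c\,\frac{\rho\alpha dG}{\sqrt\delta}\cdot\frac{\log T}{\sqrt T}\qquad\text{for all }t\le T.$$

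Thus the logarithmic dependence on $1/\delta$ known for unconstrained Adam and AdaGrad [7] is impossible for projected AMSGrad, even on smooth problems.

## 4 Applications and extensions

### 4.1 Applications

**Robust phase retrieval.** Let $f(x)=\frac1n\sum_i|\langle c_i,x\rangle^2-b_i|$, and sample $i$ uniformly. The sampled subgradient has norm at most $2\|c_i\||\langle c_i,x\rangle|$, and $\langle c_i,x\rangle^2\le|b_i|+nf(x)$. So (8) holds with $\nu=1/2$ and $f^\star=0$. On every closed convex domain, including $\mathbb R^d$, Corollary 2 gives the almost sure rate $O((\log T\log\log T)^2/\sqrt T)$.

**Constrained smooth optimization.** Let $f=\frac1n\sum_if_i$, where each $f_i$ is nonnegative and $L$-smooth on $\mathbb R^d$. Then $\|\nabla f_i\|^2\le2Lf_i\le2Lnf$. The same rate holds with mini-batch size one, for every $\alpha$ and every closed convex constraint.

**Arbitrary growth.** Suppose only that the oracle is bounded on $\{x\in\mathcal X:f(x)-f^\star\le C(\Delta+1)\}$. Take $\alpha=c'/\sqrt\Lambda$, with $c'$ small enough in terms of the problem data and $p$. Then $F\le C(\Delta+1)$, and Theorem 1 gives the rate $O(\sqrt{\log T/T})$ with probability $1-p$.

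### 4.2 The limit of the extension: growth above $2/3$

Without such tuning, the range of exponents in Corollary 2 cannot be extended beyond $2/3$.

**Theorem 3.** *Let $\nu>2/3$, $f(y,z)=|z|^3$ and $\mathcal X=\{(y,z)\in\mathbb R^2:z\ge e^y\}$. There is an unbiased oracle satisfying (8) with $G_0=6$ and $f^\star=0$ such that the following holds. For all $\rho,\alpha,\beta_1,\beta_2,\delta$ and every start $x_1=(\log z_1,z_1)$ with $z_1\ge1$, with positive probability $f(x_t)\to\infty$ and $R_t\to\infty$. This probability tends to one as $z_1\to\infty$.*

We do not settle the boundary case $\nu=2/3$. We also do not know whether the logarithmic factors in Corollary 2 are optimal for $\nu>0$, or whether $d^{3/2}$ is needed in the lower-order terms.

## A Proofs

### Proof of Lemma 1

Fix a coordinate, drop its index, and write $h_t=\hat v_t^{1/2}\in[\sqrt\delta,G]$.

(a) For $s\le t$ we have $(1-\beta_2)g_s^2\le v_s\le h_t^2$. So $|g_t|$ and $|m_t|$ are at most $\min\{G,h_t/\sqrt{1-\beta_2}\}$. Hence $g_t^2/h_t$ and $m_t^2/h_t$ are at most $A/d$.

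(b) Let $c_t=\alpha_t^2/h_t$ for $t\le n$, and $c_{n+1}=0$. This sequence is nonincreasing. Jensen's inequality gives $m_t^2\le\theta\sum_{s\le t}\beta_1^{t-s}g_s^2$, so $\sum c_tm_t^2\le\sum c_tg_t^2$. Next,

$$g_t^2=v_t+\frac{\beta_2}{1-\beta_2}(v_t-v_{t-1}),\qquad \sum_{t\le n}c_tv_t\le\alpha^2G(1+\log T).$$

Summing by parts and using $v_t\le h_t^2$,

$$\sum_{t\le n}c_t(v_t-v_{t-1})=\sum_{t\le n}(c_t-c_{t+1})v_t\le c_1h_1^2+\sum_{t=2}^nc_t(h_t^2-h_{t-1}^2)\le2\alpha^2G.$$

The claim follows because $1+\log T+2\beta_2/(1-\beta_2)\le2\Lambda$.

(c) Since $\min\{1,r\}\le\log_2(1+r)$ for $r\ge0$, we have $\ell_t\le\log_2(\det H_t/\det H_{t-1})$, which telescopes. If $\ell_t<1$, then $H_t\preceq2H_{t-1}$. If $\ell_t=1$, use $\|g_t\|_{t-1,*}^2\le B$. ∎

### Proof of Lemma 2

Apply (3) at step $t-1$ with $z=x_{t-1}$ and with $z=x_{t+1}$, and add:

$$\langle\alpha_{t-1}m_{t-1}-H_{t-1}u_{t-1},\;u_{t-1}-u_t\rangle\ge0.$$

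Put $J=\|u_t-u_{t-1}\|_{t-1}^2/(2\alpha_{t-1})$. Since $H_t/\alpha_t\succeq H_{t-1}/\alpha_{t-1}$, we get

$$\langle m_{t-1},u_t\rangle\le P_{t-1}+\frac{\|u_t\|_{t-1}^2-\|u_{t-1}\|_{t-1}^2}{2\alpha_{t-1}}-J\le\psi_{t-1}+P_t-\psi_t-J.$$

Because $g_t=m_t+\frac{\beta_1}\theta(m_t-m_{t-1})$, it follows that

$$P_t+\frac{\beta_1}\theta(\psi_t-\psi_{t-1}+J)\le\langle g_t,u_t\rangle=\beta_1\langle g_t,u_{t-1}\rangle+\beta_1\langle g_t,u_t-u_{t-1}\rangle+\theta\langle g_t,u_t\rangle.$$

Young's inequality and (4) give

$$\langle g_t,u_t-u_{t-1}\rangle\le\frac J\theta+\frac{\theta\alpha_{t-1}}2\|g_t\|_{t-1,*}^2,\qquad \langle g_t,u_t\rangle\le\frac{\alpha_t}2\big(\|g_t\|_{t,*}^2+\|m_t\|_{t,*}^2\big).$$

Substituting these proves the lemma. ∎

### Proof of Lemma 3

The function minimized by $\hat x_t$ is $\frac{\bar\rho}2$-strongly convex in $\|\cdot\|_t$. Hence

$$f(x_t)-f(\hat x_t)\ge\frac{3R_t^2}{4\bar\rho}. \tag{9}$$

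By (2), the left side is at most $\sqrt BR_t/\bar\rho+R_t^2/(4\bar\rho)$. Thus $R_t\le2\sqrt B$.

Now let $t\ge t_0$. By Lemma 1(a) and (6), the linear term of $Q_t$ satisfies

$$|\mu\beta_1w_t\langle m_{t-1},a\rangle|\le\sqrt{\mu r_t}\,\|a\|_{t-1},\qquad \mu r_t\le B. \tag{10}$$

(a), (b) Strong convexity and $Q_t(x_t)=f(x_t)$ give $D_t\ge\frac\mu4\|a_t\|_{t-1}^2$. By (2) and (10),

$$D_t\le\langle q_t,a_t\rangle-\frac\mu4\|a_t\|_{t-1}^2+\sqrt{\mu r_t}\,\|a_t\|_{t-1}.$$

The last two terms sum to at most $r_t$, which proves (b). The whole right side is at most $2\sqrt B\|a_t\|_{t-1}-\frac\mu4\|a_t\|_{t-1}^2\le4B/\mu$. Finally, (10) also holds at $t+1$, so

$$E_{t+1}\ge f^\star+\min_s\big(\tfrac\mu2s^2-\sqrt Bs\big)\ge f^\star-B/\mu.$$

(c) Let $z=x_t+s(\hat x_t-x_t)$ with $s=\bar\rho/(2\mu)\le\frac12$. Weak convexity and (9) give

$$f(z)\le f(x_t)-s\frac{3R_t^2}{4\bar\rho}+s\frac{R_t^2}{4\bar\rho}=f(x_t)-\frac{R_t^2}{4\mu}.$$

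Also $\|x_t-z\|_{t-1}\le R_t/(2\mu)$. Therefore

$$D_t\ge f(x_t)-Q_t(z)\ge\frac{R_t^2}{8\mu}-\frac{R_t}2\sqrt{\frac{r_t}\mu}\ge\frac{R_t^2}{16\mu}-r_t.\qquad∎$$

### Proof of Lemma 4

For $z\in\mathcal X$, inequality (3) gives

$$\tfrac12\|x_{t+1}-z\|_t^2\le\tfrac12\|x_t-z\|_t^2-\alpha_t\langle m_t,x_{t+1}-z\rangle.$$

We have $w_t=\alpha_t+\beta_1w_{t+1}$ and $w_tm_t=\beta_1w_tm_{t-1}+\eta_tg_t$. Therefore

$$E_{t+1}\le Q_{t+1}(z)\le Q_t(z)+\frac\mu2\big(\|x_t-z\|_t^2-\|x_t-z\|_{t-1}^2\big)-\mu\eta_t\langle g_t,x_t-z\rangle+\mu w_tP_t.$$

By Lemma 3(a), $\|a_t\|_{t-1}\le4\sqrt B/\mu$.

If $\ell_t<1$, take $z=z_t$. The change of metric contributes at most $\frac\mu2\ell_t\|a_t\|_{t-1}^2\le8B\ell_t/\mu$.

If $\ell_t=1$, take $z=x_t$. This gives $E_{t+1}\le E_t+4B/\mu+\mu w_tP_t$. Since $\mu\eta_t\le1$, we also have $|\mu\eta_t\langle g_t,a_t\rangle|\le4B/\mu$, and the claim follows. ∎

### Proof of Theorem 1

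Normalize $f^\star=0$. Let $\sigma$ be the first $t$ with $f(x_t)>F$. We take $C\ge1$, so $\sigma\ge2$. Call $n$ *admissible* if $n\le T$ and $n<\sigma$. Almost surely, every admissible index is regular. Put

$$W=\Delta+\mu\alpha^2dG\Lambda+BN/\mu.$$

The choice of $\mu$ gives $W\le2F/C$. The arithmetic-geometric mean inequality gives $W\ge\alpha dG\sqrt\Lambda$. No implicit constant below depends on $C$.

**Step 1: sums bounded by $W$.** For admissible $n$, Lemma 1 and (4) give

$$\mu\sum_{t\le n}\Big(\|u_t\|_t^2+\alpha_t^2\|g_t\|_{t,*}^2+\alpha_t^2\|m_t\|_{t,*}^2\Big)+\frac B\mu\Big(\log\frac3p+\sum_{t\le n}\ell_t\Big)\lesssim W. \tag{11}$$

We have $A/\theta\le dG\Lambda$ and $A/\sqrt\theta\le dG\sqrt\Lambda$. By the definition of $t_0$,

$$\frac{\mu\alpha^2A}\theta\le W,\qquad \alpha A\sqrt{t_0}\lesssim W,\qquad \sum_{t\ge t_0}\mu\eta_tr_t\lesssim\frac{\mu^2\alpha^3A}{\theta^2\sqrt{t_0}}\le\alpha A\sqrt{t_0}\lesssim W. \tag{12}$$

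**Step 2: concentration.** Let $b_t$ be a vector determined before $\xi_t$ is drawn. The event $\{t<\sigma\}$ is also determined by then, and on it $|\langle g_t,b_t\rangle|\le\sqrt B\|b_t\|_{t-1}$. By Hoeffding's lemma, for every $\lambda>0$ the process

$$\exp\sum_{t\le n,\ t<\sigma}\Big(\lambda\langle q_t-g_t,b_t\rangle-\tfrac12\lambda^2B\|b_t\|_{t-1}^2\Big)$$

is a nonnegative supermartingale. Take $\lambda=\mu/(4B)$. By Ville's maximal inequality, with probability at least $1-p/3$, all admissible $n$ satisfy

$$\sum_{t\le n}\langle q_t-g_t,b_t\rangle\le\frac\mu8\sum_{t\le n}\|b_t\|_{t-1}^2+\frac{4B}\mu\log\frac3p. \tag{13}$$

We work on the event, of probability at least $1-p$, where (13) holds for the three sequences

$$b_t^{(1)}=-u_{t-1},\qquad b_t^{(2)}=-\beta_1\mu w_tu_{t-1}\mathbf 1_{t\ge t_0},\qquad b_t^{(3)}=\mu\eta_ta_t\mathbf 1_{t\ge t_0}.$$

For the first two, the right side of (13) is $\lesssim W$, by (6) and (11).

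**Step 3: times up to $t_0$.** By (2), for $t\ge2$,

$$\langle q_t,u_{t-1}\rangle\le f(x_{t-1})-f(x_t)+\tfrac\mu4\|u_{t-1}\|_{t-1}^2. \tag{14}$$

For admissible $t\ge2$, Lemma 1 and (4) give

$$|\langle g_t,u_{t-1}\rangle|\le\big(\sqrt{2A}+\sqrt{B\ell_t}\big)\|u_{t-1}\|_{t-1}\le\sqrt2A\alpha_{t-1}+\frac{B\ell_t}\mu+\mu\|u_{t-1}\|_{t-1}^2.$$

Sum (14), and use (13) for $b^{(1)}$ together with (11) and (12). This yields

$$f(x_n)\lesssim W\qquad\text{for all admissible }n\le t_0. \tag{15}$$

**Step 4: the momentum terms.** Let $n\ge t_0$ be admissible. In this step and the next, sums run over $t_0\le t\le n$. Multiply Lemma 2 by the nonincreasing weights $\mu w_t\le1$ and sum. Three terms must be bounded.

Since $\psi_t\ge0$, summation by parts, (4) and $t_0\ge2/\theta$ give

$$\frac{\beta_1}\theta\sum\mu w_t(\psi_{t-1}-\psi_t)\le\frac{\mu w_{t_0}\psi_{t_0-1}}\theta\le\frac{2\mu\alpha^2A}{\theta^2t_0}\le\frac{\mu\alpha^2A}\theta\le W.$$

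Next, use (13) for $b^{(2)}$, then (14), and sum by parts with $f\ge0$. By (15),

$$\beta_1\sum\mu w_t\langle g_t,u_{t-1}\rangle\lesssim f(x_{t_0-1})+W\lesssim W.$$

Finally, $\mu w_t\theta\alpha_{t-1}\le2\mu\alpha_t^2\le2/\mu$. So Lemma 1(c) and (11) give

$$\sum\mu w_t\theta\alpha_{t-1}\big(\|g_t\|_{t-1,*}^2+\|m_t\|_{t,*}^2\big)\lesssim W.$$

Together, these bounds show that $\sum\mu w_tP_t\lesssim W$.

**Step 5: descent.** Sum Lemma 4, using Step 4 and $E_{t_0}\le f(x_{t_0})\lesssim W$:

$$E_{n+1}+\sum\mu\eta_t\langle g_t,a_t\rangle\lesssim W.$$

By Lemma 3(a) and $\mu\eta_t\le1$, we have $\frac\mu8\|b_t^{(3)}\|_{t-1}^2\le\frac12\mu\eta_tD_t$. Now (13) for $b^{(3)}$, Lemma 3(b) and (12) imply

$$E_{n+1}+\frac12\sum\mu\eta_tD_t\lesssim W. \tag{16}$$

For admissible $n>t_0$, Lemma 3(a) and (16) at $n-1$ give $f(x_n)\le E_n+4B/\mu\lesssim W$. Hence (15) holds for every admissible $n$.

**Step 6: no exit.** Suppose that $\sigma\le T$, and put $n=\sigma-1$. By continuity, some $y\in[x_n,x_{n+1}]$ has $f(y)=F$. The oracle is bounded by $G$ at $y$. So (2) at $y$ and (11) give

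$$F\le f(x_n)+\sqrt B\|u_n\|_n+\tfrac\mu4\|u_n\|_n^2\le f(x_n)+\frac B\mu+\mu\|u_n\|_n^2\lesssim W\le\frac{2F}C.$$

For a large enough absolute $C$ this is a contradiction. Thus $\sigma>T$.

**Step 7: the rate.** If $T\ge t_0$, then (16), Lemma 3(a), Lemma 3(c) and (12) give $\sum_{t=t_0}^T\eta_tR_t^2\lesssim W$. Since $\eta_t\ge\alpha/(2\sqrt T)$, these indices contribute at most $F/(\alpha\sqrt T)$ to the average, for $C$ large enough. Every earlier index has $R_t^2\le4B$, and $t_0\le4T_0$. This proves (7). ∎

### Proof of Corollary 1

Inequality (7) holds for each $p$ with probability at least $1-p$. So the expectation of its left side is at most the integral of its right side over $p\in(0,1)$. The right side is concave and nondecreasing in $N$, and $\int_0^1\log(3/p)\,dp\le3$. Jensen's inequality finishes the proof. ∎

### Proof of Corollary 2

For large $T$ and a constant $M\ge1$, take $p=(\log T)^{-2}$ and $G=\max\{\sqrt\delta,G_0(1+MF_T)^\nu\}$. With constants independent of $M$ and $T$,

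$$G=O(M^\nu F_T^\nu),\qquad \Lambda=O(\log T),\qquad N=O\big((1+\log M)\log\log T\big).$$

By definition, $\log T\le F_T^{1-\nu}$ and $\sqrt{\log T\log\log T}\le F_T^{1-3\nu/2}$. Hence

$$F=O\big(M^\nu+M^{3\nu/2}\sqrt{1+\log M}\big)\,F_T.$$

Since $3\nu/2<1$, we can fix $M$ so that $F\le MF_T$ for all large $T$. Then (8) gives the hypothesis of Theorem 1. The second term of (7) is at most a power of $\log T$ divided by $T$.

Along $T=2^k$ the failure probabilities are summable, so the Borel–Cantelli lemma proves the claim on this subsequence. Rounding $T$ up to a power of two changes the bounds by a constant factor. ∎

## B Proofs of the lower bounds

Auxiliary symbols in this appendix are local to each proof.

### Proof of Theorem 2

In one direction, the noise raises the objective by order $\log t$. This pays for a steady descent in a second direction, along which the gradient never becomes small.

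**Step 1: the instance.** Let $k=\lfloor(d-3)/2\rfloor\ge d/6$. Let $\mathbf e$ have entries $(2k\kappa)^{-1/2}$ in its first $2k$ coordinates and $1$ in its last coordinate. Let $\mathbf e'$ have entries $1$ in coordinates $2k+1$ and $2k+2$. All other entries are zero. Take $\mathcal X=\{z\mathbf e+s\mathbf e':z,s\in\mathbb R\}$ and $x_1=z_1\mathbf e$, with $z_1$ large. Put

$$a=\frac\alpha{2\sqrt\delta},\qquad \Gamma^2=2kG\sqrt\delta,\qquad L^2=\frac{a^2\Gamma^2}{100}=\frac{\alpha^2k\kappa}{200},\qquad b(Z)=\frac{(\cos Z)_+^2}4-\frac1{32}.$$

The periodic function $b$ has mean $1/32$, and $|b|,|b'|\le1/4$. Define $V$ by $V(z_1)=0$ and

$$V'(z)=\frac{\rho L^2}z\,b(z^2/L^2)\qquad\text{for }z\ge z_1/2.$$

To the left of $z_1/2$, let $V'$ go linearly to zero over a unit interval and stay zero. For large $z_1$, we have $|V''|\le3\rho/4$ almost everywhere and $(V')^2\le\min\{\delta,\rho/8\}$. Substituting $Z=z^2/L^2$ and integrating by parts gives

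$$V(z)=\frac{\rho L^2}{32}\log\frac z{z_1}+O(1)\qquad\text{for }z\ge z_1/2. \tag{17}$$

We first run the algorithm on $U(x)=V(x^{(d)})+\frac\epsilon2\langle\mathbf e',x\rangle$, where $x^{(d)}$ is the last coordinate and $0<\epsilon\le G/2$. On $\mathcal X$ we have $U=V(z)+\epsilon s$. The oracle draws a uniform sign $\zeta$ and adds the following noise to the gradient:

- $G\zeta$ in each of the first $k$ coordinates;
- a common value in the next $k$ coordinates, equal to $G\zeta$ with probability $(\cos(z^2/L^2))_+$ and to $-G\zeta$ otherwise;
- $(G\zeta/2,-G\zeta/2)$ in coordinates $2k+1$ and $2k+2$.

This oracle is unbiased and bounded by $G$.

The vectors $\mathbf e,\mathbf e'$ have disjoint supports, so the updates of $z$ and $s$ decouple. In the first $2k$ coordinates $\hat v_t=\max\{\delta,(1-\beta_2^t)G^2\}$, and in the last coordinate $\hat v_t=\delta$. Hence $h_t=\|\mathbf e\|_t^2$ is deterministic and tends to $2\sqrt\delta$. With $Z_t=z_t^2/L^2$,

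$$z_{t+1}=z_t-\frac{\alpha_t}{h_t}\langle m_t,\mathbf e\rangle,\qquad \langle g_t,\mathbf e\rangle=V'(z_t)+\chi_t.$$

Here $\chi_t\in\{0,\pm\Gamma\}$ has conditional mean zero and conditional variance $\Gamma^2(\cos Z_t)_+$.

Set $\gamma_t=\theta\sum_{j\ge0}\beta_1^j\alpha_{t+j}/h_{t+j}$ and $y_t=z_t-(\beta_1\gamma_t/\theta)\langle m_{t-1},\mathbf e\rangle$. Then

$$y_{t+1}=y_t-\gamma_t\big(V'(z_t)+\chi_t\big),\qquad \gamma_t\sqrt t\to a,\qquad |y_t-z_t|=O(t^{-1/2}). \tag{18}$$

**Step 2: the iterates climb $V$.** We show that for large $z_1$, with probability at least $1/2$,

$$z_t\ge z_1/2\quad\text{and}\quad Z_t\ge\rho a\sqrt t/100\qquad\text{for all }t. \tag{19}$$

In this step, implicit constants do not depend on $t$ or $z_1$. We use the Hájek–Rényi–Chow inequality [4]: for square-integrable martingale differences $d_j$ and positive nondecreasing numbers $c_j$,

$$\mathbb P\Big(\exists t:\Big|\sum_{j\le t}d_j\Big|>c_t\Big)\le\sum_j\frac{\mathbb Ed_j^2}{c_j^2}.$$

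Let $n=z_1^4$ and $M_t=\sum_{j<t}\gamma_j\chi_j$. By this inequality, $|M_t|\le(n+t)^{1/8}$ for all $t$, except with probability $O(n^{-1/4}\log n)$. Let $\sigma$ be the first time at which this bound or (19) fails.

For $t<\sigma$ we have $|V'(z_t)|=O(\min\{1/z_1,t^{-1/4}\})$. So (18) gives, for $t\le\sigma$,

$$|z_t-z_1|=O\Big((n+t)^{1/8}+\min\big\{\sqrt t/z_1,\ t^{1/4}\big\}\Big). \tag{20}$$

Choose a small constant $\iota>0$, independent of $n$, and put $t_1=\lceil\iota n\rceil$. For large $n$, we then have $\rho a\sqrt{t_1}\le Z_1$, and $z_t\ge0.9z_1$ for $t\le\min\{t_1,\sigma\}$. Thus (19) holds at these times.

For $t_1\le t<\sigma$, (19) and (20) give $z_t=\Theta(t^{1/4})$. Put $Y_t=y_t^2/L^2$. By (18), both $Y_t-Z_t$ and $Y_{t+1}-Y_t$ are $O(t^{-1/4})$. Writing $\mathbb E_t$ for expectation given the past,

$$\mathbb E_t(Y_{t+1}-Y_t)=-2\rho\gamma_tb(Z_t)+O(1/t),$$

$$\mathbb E_t(Y_{t+1}-Y_t)^2=\frac{4Z_t\gamma_t^2\Gamma^2}{L^2}(\cos Z_t)_++O(1/t).$$

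Let $\Psi(Z)=\int_0^Ze^{\sin r}\,dr$. Its first three derivatives are bounded, so Taylor's formula yields

$$\mathbb E_t\Psi(Y_{t+1})-\Psi(Y_t)=2\rho\gamma_te^{\sin Z_t}\Big[\frac1{32}+\Big(\frac{100Z_t\gamma_t}{\rho a^2}-\frac14\Big)(\cos Z_t)_+^2\Big]+O(t^{-3/4}).$$

By (19), $100Z_t\gamma_t/(\rho a^2)\ge\gamma_t\sqrt t/a\ge1/4$ for large $n$. The drift is therefore at least $\rho\gamma_t/(16e)-O(t^{-3/4})$.

The martingale part of $\Psi(Y_t)$, started at $t_1$ and stopped at $\sigma$, has increments of variance $O(t^{-1/2})$. It is thus bounded by $t^{3/8}$ for all $t\ge t_1$, except with probability $O(t_1^{-1/4})$. Also $\Psi(Z)=\bar cZ+O(1)$ for some $\bar c\in[1/e,e]$. Outside the two exceptional events, for large $n$ and $t_1\le t\le\sigma$, we obtain

$$Z_t\ge Z_{t_1}+\frac{\rho a}{8e^2}\big(\sqrt t-\sqrt{t_1}\big)-o(\sqrt t)\ge\frac{Z_1}2+\frac{\rho a\sqrt t}{80}.$$

So (19) cannot fail at $\sigma$, and $\sigma=\infty$. We fix $z_1$ so large that the exceptional events have total probability at most $1/2$. This choice does not depend on $\epsilon$ or $T$.

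**Step 3: the second direction.** From now on, implicit constants may depend on $z_1$, but not on $t$ or $T$. In coordinates $2k+1$ and $2k+2$, the oracle has magnitude at least $G/4$. So $\|\mathbf e'\|_t^2\ge\frac G2\sqrt{1-\beta_2^t}$. Since $0\le\langle m_t,\mathbf e'\rangle\le\epsilon$,

$$s_t\ge-\epsilon\big(4\alpha\sqrt t/G+O(1)\big).$$

Choose

$$\epsilon^2=\frac{\rho L^2G\log T}{512\,\alpha\sqrt T}.$$

The function $\log t/\sqrt t$ decreases for $t\ge e^2$. On the event (19), equation (17) therefore gives, for all $t\le T$,

$$U(x_t)\ge\frac{\rho L^2}{128}\Big(\log t-\sqrt{t/T}\,\log T\Big)-O(1)\ge-O(1).$$

**Step 4: bounding the objective below.** Let $f=\omega\circ U$. Here $\omega(r)=r$ for $r\ge-C_0$, the derivative $\omega'$ is linear on $[-C_0-1,-C_0]$, and $\omega'=0$ below that interval. Add the same noise to $\nabla f$.

For large $T$, the function $f$ is smooth with constant $3\rho/4+\sup\|\nabla U\|^2\le\rho$. It is bounded below with $\Delta\le C_0+1$, and the oracle is bounded by $G$.

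By Lemma 3 and (5), $\|x_t-\hat x_t\|=O(1)$. We can therefore fix $C_0$, independently of $T$, so that on the event (19) the runs on $f$ and $U$ agree up to time $T$, and $U(\hat x_t)>-C_0$ for all $t\le T$. Then $\langle\nabla f(\hat x_t),\mathbf e'\rangle=\epsilon$, while every normal vector to $\mathcal X$ is orthogonal to $\mathbf e'$. Hence

$$\operatorname{dist}^2(0,\partial\varphi(\hat x_t))\ge\epsilon^2/2.$$

Together with (5) and $L^2\ge\alpha^2d\kappa/1200$, this proves the theorem. ∎

### Proof of Theorem 3

At $(y,z)\in\mathcal X$, put $\pi(z)=\min\{\frac12,z^{2-3\nu}\}$. The oracle returns

$$(-z^2,0)\ \text{ with probability }1-\pi(z),\qquad \frac{\big((1-\pi(z))z^2,\ 3z^2\big)}{\pi(z)}\ \text{ with probability }\pi(z).$$

Its mean is $(0,3z^2)=\nabla f(y,z)$. Its entries are bounded by $\max\{6z^2,3z^{3\nu}\}\le6(1+z^3)^\nu$.

Consider the deterministic trajectory on which the first outcome always occurs. Suppose inductively that $x_t=(\log z_t,z_t)$ and $1\le z_1\le\dots\le z_t$. Then $m_t=(-M,0)$ with $M\ge\theta z_t^2$, and $H_t=\operatorname{diag}(h,\sqrt\delta)$ with $h\le z_t^2$.

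The unprojected point lies outside $\mathcal X$. So $x_{t+1}=(\log z_t+s,\ z_te^s)$ for some $s$, and optimality along the boundary gives

$$\alpha_tM=hs+\sqrt\delta\,z_t^2e^s(e^s-1).$$

Thus $s>0$, which continues the induction. Moreover $\theta\alpha_t\le s+e^s(e^s-1)$, and the right side is at most $6s$ for $s\le1$. Therefore $s\ge\min\{1,\theta\alpha_t/6\}$, and

$$z_t\ge z_1\exp\big(c_1(\sqrt t-1)\big)$$

for some $c_1>0$ independent of $z_1$.

Since $3\nu>2$, the sum $\sum_t\pi(z_t)$ is finite and tends to zero as $z_1\to\infty$. The probability $\prod_t(1-\pi(z_t))$ of this trajectory is therefore positive and tends to one. Along it, $f(x_t)\to\infty$.

It remains to bound $R_t$. Write $\hat x_t=(\hat y,\hat z)$. If $\hat z<z_t/2$, then $R_t\ge\bar\rho\delta^{1/4}z_t/2$. Otherwise, take the inner product of the optimality condition for $\hat x_t$ with $(1,\hat z)$. This vector is orthogonal to the normal cone of $\mathcal X$ at $\hat x_t$, so

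$$3\hat z^3=\big\langle\bar\rho H_t(x_t-\hat x_t),(1,\hat z)\big\rangle\le R_t\sqrt{z_t^2+\hat z^2}\le\sqrt5\,\hat zR_t.$$

Then $R_t\ge3z_t^2/(4\sqrt5)$. In both cases the lower bound tends to infinity, so $R_t\to\infty$. ∎
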